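\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\Ni}{\mathbf{N}_i}

\begin{document}

\title{A Short Proof of Global and Local Performance Guarantees in
Cooperative Robust Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper revisits a theorem of Zamani and Ugrinovskii which derives
global and local $H_\infty$ bounds for a network of filters from a set of
linear matrix inequalities (LMIs). We give a short self-contained proof,
in which both bounds and the convergence of the estimates follow from one
inequality for a single node. The original statement does not restrict
the weights on the initial errors, and an example shows that it is false
without some restriction. We prove that the filter Riccati equation has a
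bounded positive definite solution if the weight dominates the LMI
solution. It has one for every positive definite weight exactly when its
quadratic coefficient is positive semidefinite. All the other conclusions
are proved whenever such solutions exist, the local bound being subject to
the original integral quadratic constraint. The stabilizability assumption
is not needed.
\end{abstract}

\section{Introduction}

In distributed $H_\infty$ estimation, sensors exchange estimates of the
state of an uncertain plant, and accuracy is usually measured over the
whole network~\cite{U11}. Zamani and Ugrinovskii~\cite{ZU16} asked what
can be promised to an individual sensor as well. Each of their filters
obtains its gain from its own differential Riccati equation. Their main
result, \cite[Theorem~2]{ZU16}, asserts that if certain LMIs hold, then
these equations have bounded positive definite solutions, the estimates
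converge, and a global $H_\infty$ bound holds. In addition, a node has its
own $H_\infty$ bound when the errors of its neighbours obey an integral
quadratic constraint (IQC).

The argument outlined in~\cite{ZU16} passes through a constrained minimum
energy problem, its relaxation by the S-procedure, a fixed point of a
family of tracking problems, and three lemmas about these problems. Proofs
are not included there, and we know of no complete published proof. The
closest results concern the version without IQCs. In~\cite{ZU14},
boundedness of the Riccati solution is approached through the stabilizing
solution of an algebraic Riccati equation, for a stabilizable plant and
sufficiently large initial weights. The lemmas in~\cite{U18,U19} assume
that the Riccati solutions are uniformly bounded both above and away from
zero. In~\cite{U18} it is indicated that the proof consists in completing
squares in a Lyapunov function built from their inverses.

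We use that same function, and keep in its derivative the squared
innovations of the communication channels. Dropping these squares gives
the local bound. Summing over the nodes with the squares retained produces
the quadratic form of the network LMI, and hence the global bound and
convergence. The Riccati solution is trapped between zero and a constant
matrix supplied by the LMIs. Thus the proof needs no optimization problem,
fixed point, algebraic Riccati equation, stabilizability, or uniform lower
bound on the Riccati solution. Its tools are classical: energy balances in
terms of innovations are standard in $H_\infty$ filtering~\cite{HSK}, and
so is the comparison of Riccati solutions through a linear equation for
their difference~\cite{AFIJ}. The filters, the LMIs and the IQC
multipliers are those of~\cite{ZU16}.

One correction to the statement is necessary. The phrase ``sufficiently
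large'' that qualifies the initial weights in~\cite[Theorem~2]{ZU14} is
absent from~\cite[Theorem~2]{ZU16}, although $H_\infty$ Riccati equations
can escape in finite time~\cite{BCD}. Section~\ref{sec:example} gives data
satisfying all the hypotheses of the latter theorem for which no choice of
gains meets the global bound. We therefore prove the existence claim under
an explicit condition on the weights, and determine exactly when it holds
for all weights. The remaining claims are proved whenever the existence
claim is true, so they are established in every case in which the original
statement is correct.

\paragraph*{Notation}
The prime denotes transposition, $\|\cdot\|$ is the Euclidean norm,
$\|a\|_X^2=a'Xa$, and $\|\cdot\|_2$ is the norm of
$\mathcal{L}_2=\mathcal{L}_2[0,\infty)$. Sums over $j$ run over the
neighbours of node $i$. If $MM'>0$, then $M'(MM')^{-1}M$ is an orthogonal
projector, and so
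\begin{equation}\label{proj}
\|Mu\|^2_{(MM')^{-1}}\le\|u\|^2\quad\text{for all } u.
\end{equation}

\section{Problem Formulation and Preliminaries}

\subsection{The plant and the filter network}

We recall the setting of~\cite{ZU16}. The nodes $1,\ldots,N$ form a
directed graph without self-loops, and $\Ni$ is the set of nodes that
transmit to $i$. The plant, the measurement at node $i$ and the message it
receives from $j\in\Ni$ are
\begin{align*}
\dot x&=Ax+Bw,\qquad x(0)=x_0\in\mathbb{R}^n,\\
y_i&=C_ix+D_iv_i,\\
c_{ij}&=W_{ij}\hat x_j+F_{ij}\epsilon_{ij}.
\end{align*}
Here $w,v_i,\epsilon_{ij}\in\mathcal{L}_2$, $E_i=D_iD_i'>0$ and
$G_{ij}=F_{ij}F_{ij}'>0$. Node $i$ starts from $\hat x_i(0)=\xi_i$ and runs
an observer with possibly time-varying gains,
\begin{equation}\label{filter}
\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)
+\sum_jK_{ij}(c_{ij}-W_{ij}\hat x_i).
\end{equation}
Put $e_i=\hat x_i-x$ and $e=[e_1',\ldots,e_N']'$. Given a weight
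$\mathcal{X}_i>0$, the uncertainty at node $i$ has energy
\[
\mathcal{E}_i=\|x_0-\xi_i\|^2_{\mathcal{X}_i}+\|w\|_2^2+\|v_i\|_2^2
+\sum_j\|\epsilon_{ij}\|_2^2 .
\]

\subsection{The information received from the neighbours}

Each message can be written as $c_{ij}=W_{ij}x+\nu_{ij}$, where
\[
\nu_{ij}=\eta_{ij}+F_{ij}\epsilon_{ij},\qquad \eta_{ij}=W_{ij}e_j .
\]
The accuracy that node $i$ asks of its neighbours is expressed by matrices
$\bar Z_{ij}>0$ and constants $d_{ij}\ge0$, through the IQC
\begin{equation}\label{iqc}
\int_0^t\|\eta_{ij}\|^2_{\bar Z_{ij}^{-1}}ds\le
\int_0^t\big(\|e_i\|^2+\|w\|^2\big)ds+d_{ij},
\end{equation}
to hold for all $t\ge0$ and $j\in\Ni$.

\subsection{The estimation problem}

\begin{problem}\label{prob}
Given $P=P'\ge0$ in $\mathbb{R}^{nN\times nN}$, find filters
(\ref{filter}), matrices $\bar Z_{ij}$ and constants $\gamma^2$,
$\bar\gamma_i^2$, $\beta_i$ with the following properties.

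\noindent\textbf{P1.} If all disturbances vanish, then $e(t)\to0$ as
$t\to\infty$.

\noindent\textbf{P2.} $\int_0^\infty\|e\|_P^2\,dt\le
\gamma^2\sum_{i=1}^N\mathcal{E}_i$.

\noindent\textbf{P3.} If (\ref{iqc}) holds at node $i$, then
$\|e_i\|_2^2\le\bar\gamma_i^2(\beta_i+\mathcal{E}_i)$.
\end{problem}

Properties \textbf{P1} and \textbf{P2} must hold whether or not
(\ref{iqc}) does.

\section{Local Performance of the Node Filters}

The filter at node $i$ is determined by scalars $\bar\gamma_i^2$,
$\tau_{ij}$ and symmetric matrices $\Upsilon_{ij}$ such that
\begin{equation}\label{param}
\begin{gathered}
\bar\gamma_i^2>0,\qquad\tau_{ij}>0,\qquad
\sigma_i\triangleq\sum_j\tau_{ij}<1,\\
0<\Upsilon_{ij}<G_{ij}^{-1}.
\end{gathered}
\end{equation}
Define
\begin{gather*}
\alpha_i=\bar\gamma_i^{-2}+\sigma_i,\qquad S_i=(1-\sigma_i)^{-1}BB',\\
H_i=C_i'E_i^{-1}C_i+\sum_jW_{ij}'\Upsilon_{ij}W_{ij}-\alpha_iI,\\
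\bar Z_{ij}=\tau_{ij}(\Upsilon_{ij}^{-1}-G_{ij})>0,\qquad
\beta_i=\sum_j\tau_{ij}d_{ij}.
\end{gather*}
The gains are
\begin{equation}\label{gains}
L_i=Q_iC_i'E_i^{-1},\qquad K_{ij}=Q_iW_{ij}'\Upsilon_{ij},
\end{equation}
where $Q_i(0)=\mathcal{X}_i^{-1}$ and
\begin{equation}\label{dre}
\dot Q_i=\mathcal{R}_i(Q_i)\triangleq AQ_i+Q_iA'-Q_iH_iQ_i+S_i .
\end{equation}
These are equations (20), (21) of~\cite{ZU16}, with
$R_i=(\gamma/\bar\gamma_i)^2I$ and $\bar U_{ij}=\Upsilon_{ij}^{-1}$ in the
notation used there. The error obeys
\begin{align}
\dot e_i&=Ae_i-Bw+Q_ig_i,\label{err}\\
g_i&\triangleq C_i'E_i^{-1}(D_iv_i-C_ie_i)
+\sum_jW_{ij}'\Upsilon_{ij}(\nu_{ij}-W_{ij}e_i).\nonumber
\end{align}
All the performance claims rest on the next inequality.

\begin{lemma}\label{lem:energy}
Assume (\ref{param}), and let (\ref{dre}) have a positive definite
solution on $[0,\infty)$. Then $V_i=e_i'Q_i^{-1}e_i$ satisfies, almost
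everywhere,
\begin{multline}\label{key}
\dot V_i+\alpha_i\|e_i\|^2\le(1-\sigma_i)\|w\|^2+\|v_i\|^2\\
+\sum_j\big(\|\nu_{ij}\|^2_{\Upsilon_{ij}}
-\|\nu_{ij}-W_{ij}e_i\|^2_{\Upsilon_{ij}}\big).
\end{multline}
\end{lemma}

\begin{proof}
Omit the index $i$ and put $p=Q^{-1}e$. When (\ref{dre}) and (\ref{err})
are substituted in $\dot V=2p'\dot e-p'\dot Qp$, the terms $2p'Ae$ cancel
and leave
\[
\dot V=(-2p'Bw-p'Sp)+(2e'g+e'He).
\]
The first bracket is at most $(1-\sigma)\|w\|^2$, because
$p'Sp=\|B'p\|^2/(1-\sigma)$. By the identity
$2a'X(b-a)+\|a\|_X^2=\|b\|_X^2-\|b-a\|_X^2$, the second equals
\begin{multline*}
-\alpha\|e\|^2+\|Dv\|^2_{E^{-1}}-\|Dv-Ce\|^2_{E^{-1}}\\
+\sum_j\big(\|\nu_j\|^2_{\Upsilon_j}-\|\nu_j-W_je\|^2_{\Upsilon_j}\big).
\end{multline*}
Drop $-\|Dv-Ce\|^2_{E^{-1}}$ and apply (\ref{proj}) with $M=D$.
\end{proof}

\begin{theorem}\label{thm:local}
Under the assumptions of Lemma~\ref{lem:energy}, the filter
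(\ref{filter}), (\ref{gains}) at node $i$ has property \textbf{P3}.
\end{theorem}

\begin{proof}
Take $M=[\,F_{ij}\ \ (\bar Z_{ij}/\tau_{ij})^{1/2}\,]$, and let $u$ consist
of $\epsilon_{ij}$ and $(\bar Z_{ij}/\tau_{ij})^{-1/2}\eta_{ij}$. Then
$Mu=\nu_{ij}$ and $MM'=\Upsilon_{ij}^{-1}$, so (\ref{proj}) gives
$\|\nu_{ij}\|^2_{\Upsilon_{ij}}\le\|\epsilon_{ij}\|^2
+\tau_{ij}\|\eta_{ij}\|^2_{\bar Z_{ij}^{-1}}$.
Dropping the subtracted squares in (\ref{key}), we get
\begin{multline*}
\dot V_i+\bar\gamma_i^{-2}\|e_i\|^2\le\|w\|^2+\|v_i\|^2
+\sum_j\|\epsilon_{ij}\|^2\\
+\sum_j\tau_{ij}\big(\|\eta_{ij}\|^2_{\bar Z_{ij}^{-1}}
-\|e_i\|^2-\|w\|^2\big).
\end{multline*}
Integrate over $[0,t]$. By (\ref{iqc}), the last sum contributes at most
$\beta_i$. Since $V_i(t)\ge0$ and
$V_i(0)=\|x_0-\xi_i\|^2_{\mathcal{X}_i}$, letting $t\to\infty$ proves
\textbf{P3}.
\end{proof}

\section{Design of the Distributed Estimator}

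Besides (\ref{param}), the design conditions of~\cite{ZU16} consist of
LMIs at each node,
\begin{equation}\label{lmi}
\bar Y_i=\bar Y_i'>0,\quad
\begin{bmatrix}A'\bar Y_i+\bar Y_iA-H_i&\bar Y_iB\\
B'\bar Y_i&(\sigma_i-1)I\end{bmatrix}<0,
\end{equation}
and one LMI for the network,
\begin{equation}\label{net}
\bar\Theta>0.
\end{equation}
The symmetric matrix $\bar\Theta$ acts on vectors $\zeta$ having a
component $e_i$ for each node and a component $u_{ij}$ for each
$j\in\Ni$. Let $\Lambda_{ij}=W_{ij}'\Upsilon_{ij}W_{ij}$ if $j\in\Ni$, and
$\Lambda_{ij}=0$ otherwise. Up to transposition, the only nonzero blocks
of $\bar\Theta$ are
\[
\begin{array}{ll}
(e_i,e_i):&\alpha_iI+\sum_j\Lambda_{ij}-\gamma^{-2}P_{ii},\\[2pt]
(e_i,e_k),\ k\ne i:&-\Lambda_{ik}-\Lambda_{ki}-\gamma^{-2}P_{ik},\\[2pt]
(e_i,u_{ij}):&W_{ij}'\Upsilon_{ij},\\[2pt]
(u_{ij},u_{ij}):&G_{ij}^{-1},
\end{array}
\]
where $P_{ik}$ are the $n\times n$ blocks of $P$. In other words,
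\begin{multline}\label{form}
\zeta'\bar\Theta\zeta+\gamma^{-2}\|e\|_P^2
=\sum_i\alpha_i\|e_i\|^2+\sum_i\sum_j\Big(\|u_{ij}\|^2_{G_{ij}^{-1}}\\
+\|W_{ij}e_i\|^2_{\Upsilon_{ij}}
-2e_i'W_{ij}'\Upsilon_{ij}(W_{ij}e_j-u_{ij})\Big).
\end{multline}
In~\cite{ZU16}, $\gamma^{-2}$ is maximized subject to these constraints
and $\gamma^2$ is taken above the optimal level. We only use feasibility.

\begin{theorem}\label{thm:main}
Let $P=P'\ge0$, $\gamma^2>0$ and $\mathcal{X}_i>0$, and suppose
(\ref{param}), (\ref{lmi}) and (\ref{net}) hold.

(a) If $\mathcal{X}_i\ge\bar Y_i$, or if $H_i\ge0$, then the Riccati
equation (\ref{dre}) at node $i$ has a bounded positive definite solution
on $[0,\infty)$.

(b) Whenever all $N$ equations (\ref{dre}) have such solutions, and in
particular when (a) applies at every node, the filters (\ref{filter}),
(\ref{gains}) have properties \textbf{P1}--\textbf{P3}. Moreover,
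$e(t)\to0$ for all $\mathcal{L}_2$ disturbances.
\end{theorem}

\begin{proof}
(a) Omit the index $i$. Taking the Schur complement in (\ref{lmi}) and
multiplying by $\bar Y^{-1}$ on both sides gives
$\mathcal{R}(\bar Y^{-1})<0$. If $\mathcal{X}\ge\bar Y$, put
$\Pi=\bar Y^{-1}$. Otherwise $H\ge0$, and we put $\Pi=\kappa\bar Y^{-1}$
with $\kappa\ge1$ so large that $\Pi\ge\mathcal{X}^{-1}$; then
$\mathcal{R}(\Pi)\le\kappa\mathcal{R}(\bar Y^{-1})$. In both cases
$Q(0)\le\Pi$ and $\mathcal{R}(\Pi)<0$.

On the maximal interval of existence, $Q$ is symmetric by uniqueness, and
$Q$ and $\Delta=\Pi-Q$ satisfy
\begin{align*}
\dot Q&=A_1Q+QA_1'+S,& A_1&=A-\tfrac12QH,\\
\dot\Delta&=A_2\Delta+\Delta A_2'-\mathcal{R}(\Pi),&
A_2&=A_1-\tfrac12\Pi H.
\end{align*}
Both forcing terms are positive semidefinite. If $\Phi_k$ is the
transition matrix of $A_k$ from time $0$, variation of constants yields
$Q\ge\Phi_1Q(0)\Phi_1'>0$ and $\Delta\ge\Phi_2\Delta(0)\Phi_2'\ge0$. Hence
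$0<Q\le\Pi$, and the solution extends to $[0,\infty)$.

(b) Property \textbf{P3} is Theorem~\ref{thm:local}. Evaluate
(\ref{form}) at the actual errors $e_i$ and at
$u_{ij}=-F_{ij}\epsilon_{ij}$. Then $W_{ij}e_j-u_{ij}=\nu_{ij}$, and by
(\ref{proj}) the bracket in (\ref{form}) is at most
\[
\|\epsilon_{ij}\|^2+\|\nu_{ij}-W_{ij}e_i\|^2_{\Upsilon_{ij}}
-\|\nu_{ij}\|^2_{\Upsilon_{ij}} .
\]
Now add the $N$ inequalities (\ref{key}). All terms with $\alpha_i$ or
$\nu_{ij}$ cancel, and there remains
\begin{multline*}
\sum_i\dot V_i+\zeta'\bar\Theta\zeta+\gamma^{-2}\|e\|_P^2\\
\le\sum_i\Big(\|w\|^2+\|v_i\|^2+\sum_j\|\epsilon_{ij}\|^2\Big).
\end{multline*}
Integrating, and using $V_i\ge0$, we obtain
\[
\int_0^\infty\big(\zeta'\bar\Theta\zeta+\gamma^{-2}\|e\|_P^2\big)dt
\le\sum_i\mathcal{E}_i .
\]
Since $\bar\Theta>0$, this proves \textbf{P2} and shows that
$e\in\mathcal{L}_2$. The $Q_i$ are bounded, so (\ref{err}) gives
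$\dot e\in\mathcal{L}_2$. Thus $\frac{d}{dt}\|e\|^2=2e'\dot e$ is
integrable and $\|e(t)\|^2$ has a limit. The limit is zero because
$e\in\mathcal{L}_2$, which proves \textbf{P1} and the last claim.
\end{proof}

The condition $\mathcal{X}_i\ge\bar Y_i$ is linear in $\bar Y_i$, so
prescribed weights can be accommodated by appending it to the design LMIs.
The next result is not used above. Together with
Theorem~\ref{thm:main}(a), it shows that the existence claim
of~\cite[Theorem~2]{ZU16} holds for all weights if and only if every $H_i$
is positive semidefinite.

\begin{proposition}\label{prop}
If $H_i$ has a negative eigenvalue, then for all sufficiently small
$\mathcal{X}_i>0$, equation (\ref{dre}) has no positive definite solution
on $[0,\infty)$.
\end{proposition}

\begin{proof}
The inverse $X$ of such a solution would be positive definite and satisfy
$\dot X=H_i-XA-A'X-XS_iX$, $X(0)=\mathcal{X}_i$. Choose $z$ with
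$z'H_iz<0$. The solution of this equation starting from $X(0)=0$ has
$z'X(t_0)z<0$ for a small $t_0>0$. By continuous dependence on the initial
value, the same is true for all small $\mathcal{X}_i$, a contradiction.
\end{proof}

\section{Illustrative Example}\label{sec:example}

The following network shows that the obstruction in
Proposition~\ref{prop} occurs for feasible LMIs, and that other gains do
not remove it. Two nodes, each a neighbour of the other, observe a scalar
plant with
\[
A=-2,\quad B=C_i=D_i=W_{ij}=F_{ij}=1,\quad P=I_2 .
\]
The pair $(A,B)$ is stabilizable. Choose
\[
\tau_{ij}=\Upsilon_{ij}=\tfrac12,\quad\bar\gamma_i^{-2}=2,\quad
\bar Y_i=1,\quad\gamma^{-2}=\tfrac32 .
\]
Then (\ref{param}) holds, $\alpha_i=5/2$, $S_i=2$ and $H_i=-1$. The block
matrix in (\ref{lmi}) is
$\left[\begin{smallmatrix}-3&1\\1&-1/2\end{smallmatrix}\right]<0$, and
\begin{multline*}
\zeta'\bar\Theta\zeta=(e_1-e_2)^2+(u_{12}+\tfrac12e_1)^2
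+(u_{21}+\tfrac12e_2)^2\\
+(\tfrac74-\gamma^{-2})(e_1^2+e_2^2).
\end{multline*}
So (\ref{net}) holds for every $\gamma^{-2}<7/4$. In particular,
$\gamma^2=2/3$ is feasible and lies above the optimal level, as
\cite[Theorem~2]{ZU16} requires.

Equation (\ref{dre}) reads $\dot Q_i=Q_i^2-4Q_i+2$. Its solution is
positive and bounded if $Q_i(0)\le2+\sqrt2$, that is, if
$\mathcal{X}_i\ge1-1/\sqrt2$, and escapes in finite time otherwise. This
threshold is exactly the infimum of the $\bar Y_i$ allowed by (\ref{lmi}).

Now let $\mathcal{X}_i=1/10$, $x_0=1$, $\xi_i=0$, $w=0$,
$\epsilon_{ij}=0$ and $v_i(t)=-x(t)=-\exp(-2t)$. Then $y_i\equiv0$, so
every network (\ref{filter}) produces $\hat x_i\equiv0$, whatever its
gains. Consequently
\[
\int_0^\infty\|e\|_P^2\,dt=\frac12>\frac7{15}
=\frac23\cdot2\Big(\frac1{10}+\frac14\Big)=\gamma^2\sum_i\mathcal{E}_i,
\]
and \textbf{P2} fails.

Finally, take $\mathcal{X}_i=1$ and replace $B$ by $0$. The LMIs still
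hold and $(A,B)$ is still stabilizable, but $\dot Q_i=Q_i^2-4Q_i$ and
$Q_i(t)\to0$. Theorem~\ref{thm:main} covers this case, whereas the
two-sided bounds assumed in~\cite{U18,U19} do not hold.

\section{Conclusions}

The global, local and convergence guarantees of~\cite{ZU16} all follow
from the node inequality (\ref{key}), provided the design LMIs hold and the
Riccati equations have bounded positive definite solutions. The latter is
ensured at node $i$ by $\mathcal{X}_i\ge\bar Y_i$ or by $H_i\ge0$.
Stabilizability can be deleted from the original statement, but a
condition on the initial weights has to be added to it.

\end{document}
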